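# Minimal Dissipation and Single-Neuron Irreversibility in Mean-Field Chaotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the entropy produced by a chaotic random network is needed to generate its fluctuations? We answer this question for the mean-field steady states, with decaying correlations, of fully asymmetric networks with an odd Lipschitz transfer function. We find the least entropy production rate per neuron of any overdamped Langevin system with the same noise strength and the same limiting autocorrelation. An explicit stable linear network attains it. For tanh units at the onset of chaos, where the random network has rate exactly 1, the minimum vanishes as $12^{-1/4}\sigma$ with the noise amplitude $\sigma$. When tanh acts on the summed input, we also obtain the exact weak-noise limit of the time asymmetry of one mean-field neuron in the chaotic phase. It is at most a quarter of the entropy production. As the heterogeneity $J$ decreases to 1, it vanishes as $\exp[-(3/8+o(1))(J-1)^{-3}]$.

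---

*Introduction.* Random recurrent networks are a standard model of high-dimensional chaos [1,2]. Pham, Alonso and Proesmans [3] used dynamical mean field theory (DMFT) to express their entropy production rate through the autocorrelation of one neuron. They found the value 1 at the onset of chaos, and asked about universal bounds at that point and about designs of least thermodynamic cost. Rates have also been computed for asymmetric spin models [4], linear networks [5–7] and fluctuating couplings [8].

Each of these results concerns a prescribed architecture. Without one, correlation functions give lower bounds on dissipation [9–12], and a sharp bound is known for cross-correlations of discrete readouts [13]. The time asymmetry of an observed trajectory gives another estimate [14]. For a particle with a hidden non-Gaussian drive, this asymmetry has been computed perturbatively in the drive [15].

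This letter determines how far both routes go for chaotic networks. First, we find all the entropy production rates compatible with the DMFT autocorrelation. The main step is to show that this autocorrelation is infinitely divisible, which lets us build a network that attains the lower bound. Second, we compute the time asymmetry of one neuron at weak noise, where the hidden drive is not small. To our knowledge, neither quantity was known.

*Model.* Let $\phi$ be odd and Lipschitz. Let the $J_{ij}$, $i\ne j$, be independent centred Gaussians of variance $J^2/N$, with $J>0$. We consider

$$dx_i=\Big[-x_i+\phi\Big(\sum_{j\ne i}J_{ij}x_j\Big)\Big]dt+\sigma\,dW_i, \tag{1}$$

$$dx_i=\Big[-x_i+\sum_{j\ne i}J_{ij}\phi(x_j)\Big]dt+\sigma\,dW_i. \tag{2}$$

For $\phi=\tanh$ these are the models of [3] and [2], respectively. We put $D=\sigma^2/2$ and $k_B=1$.

*Entropy production rate.* We compare these networks with arbitrary *Langevin systems*. These are stationary solutions of

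$$dX=F(X)\,dt+\sigma\,dW,\qquad X\in\mathbb R^d,\quad d\ge N, \tag{3}$$

with smooth force $F$ and smooth positive density $p$, such that $X$, $F$ and $\nabla\ln p$ are square integrable. The first $N$ coordinates are observed, and the others are hidden. The total entropy production rate is [16]

$$\dot S=\langle|v|^2\rangle/D,\qquad v=F-D\nabla\ln p. \tag{4}$$

A sequence of such systems *reproduces* a function $C$ if $C_N(\tau)=N^{-1}\sum_{i\le N}\langle X_i(0)X_i(\tau)\rangle$ converges to $C(\tau)$ for every $\tau$.

*DMFT description.* The mean-field neuron is

$$x=y+z,\qquad y(t)=\int_0^\infty e^{-r}u(t-r)\,dr,\qquad dz=-z\,dt+\sigma\,dW, \tag{5}$$

with $u$ and $z$ stationary and independent. Write $C(\tau)=\langle x(0)x(\tau)\rangle$. For model (1), $u=\phi(\eta)$, where $\eta$ is centred Gaussian with covariance $J^2C$. For model (2), $u$ is centred Gaussian with covariance $J^2\langle\phi(x(0))\phi(x(\tau))\rangle$.

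A *steady state* is a solution with $C$ continuous, $C_0=C(0)>0$ and $C(\infty)=0$. As in [2,3], we take it as the description of the infinite network. We do not prove that finite random networks converge to it.

Set $c=C/C_0$ and $\kappa=D/C_0\le1$. In both models, Mehler's formula gives

$$\langle u(0)u(\tau)\rangle=C_0\Phi(c(\tau)),\qquad \Phi(c)=\sum_{n\ \rm odd}a_nc^n,\qquad a_n\ge0. \tag{6}$$

Here $C_0a_n$ is the square of the $n$th normalised Hermite coefficient of $\phi(J\sqrt{C_0}\,\cdot)$ in model (1), and of $J\phi(\sqrt{C_0}\,\cdot)$ in model (2). Since $\phi$ is Lipschitz, $\sum na_n<\infty$. The entropy production rate per neuron is [3]

$$s=\frac{\langle(u-x)\circ\dot x\rangle}{D}=\frac{\langle(u-y)^2\rangle}{D}=1-\frac{\ddot C(0^+)}{D}. \tag{7}$$

Following [2,3], the *onset of chaos* means $\ddot C(0^+)=0$, that is, $s=1$.

*Solution of the DMFT equation.* In Appendix A we show that $c>0$ and that $h=-\ln c$ satisfies, for $\tau>0$,

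$$\ddot h=M(c),\qquad \dot h(0^+)=\kappa,\qquad M(c)=\sum_{n\ge3}\frac{n-1}{n+1}\,a_nc^{n-1}. \tag{8}$$

An equation of this form also governs randomly coupled rotators [17]. Its right-hand side is a positive-definite function of $\tau$. It follows that

$$C(\tau)=C_0e^{-\kappa|\tau|}\int\cos(\omega\tau)\,\mu(d\omega), \tag{9}$$

where $\mu$ is a symmetric, infinitely divisible probability law of variance $M(1)$. Thus $C$ is a positive mixture of oscillations that all have the same damping $D/C_0$.

*Minimal dissipation.* Equation (9) leads to our main result, proved in Appendix B.

**Theorem 1.** *Let $\sigma>0$, and let $C$ be the autocorrelation of a steady state of model (1) or (2). Define*

$$s_{\min}=s-1+\frac{\sigma^2}{2C_0}=\frac1\kappa\sum_{n\ge3}\frac{n-1}{n+1}\,a_n. \tag{10}$$

*(a) Every sequence of Langevin systems that reproduces $C$ has $\liminf\dot S/N\ge s_{\min}$.*

*(b) For every $s'\ge s_{\min}$ there are linear networks*
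$$dx_i=\Big[-x_i+\sum_{j\ne i}\tilde J_{ij}x_j\Big]dt+\sigma\,dW_i,\qquad N=3,5,7,\dots,$$
*that reproduce $C$ with $\dot S/N\to s'$. Two trajectories driven by the same noise approach each other at rate at least $\kappa$. Any fixed number of randomly chosen neurons converge, in finite-dimensional distributions, to independent Gaussian processes with autocorrelation $C$.*

Part (a) follows from an inequality valid for every Langevin system and every $\lambda>0$:

$$\frac{\dot S}{N}\ge\frac{\lambda}{D}\left[\frac{C_N(0)^2}{\hat C_N(\lambda)}-\lambda C_N(0)-D\right],\qquad \hat C_N(\lambda)=\int_0^\infty e^{-\lambda\tau}C_N(\tau)\,d\tau. \tag{11}$$

For a single system, the limit $\lambda\to\infty$ of Eq. (11) also follows from the variance sum rule [10,11] and the Cramér–Rao inequality. We need finite $\lambda$ because $\ddot C_N(0^+)$ need not converge. The argument is a resolvent estimate, related to the variational bounds of [9].

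The main point is that this bound is attained at every coupling and noise level. Take $N=2m+1$, draw $\omega_1,\dots,\omega_m$ from $\mu$, and set

$$\tilde J_{jl}=A_{jl}-(1-\kappa)\quad(j\ne l),\qquad A_{jl}=\frac2N\sum_{k=1}^m\omega_k\sin\frac{2\pi k(j-l)}{N}. \tag{12}$$

This is a cyclic Ornstein–Uhlenbeck network, of the type studied in [5], with antisymmetric couplings and strong uniform inhibition. It has the leak and noise of the original network, and no self-loops.

The neuron of model (2) is Gaussian, so Eq. (12) reproduces its whole law. Hence no estimator that is continuous in the finite-dimensional distributions of finitely many randomly chosen neurons can certify more than $s_{\min}$. For model (1) we claim only that the autocorrelation is reproduced.

Equation (10) has two further consequences. First, $0\le s-s_{\min}<1$, so no redesign saves a full unit of entropy production per neuron. Second, the unavoidable cost is set by the nonlinearity. If $V=C_0\sum_{n\ge3}a_n$ is the nonlinear contribution to the variance of $u$, then $V/\sigma^2\le s_{\min}\le2V/\sigma^2$.

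*Time asymmetry of one neuron.* From now on we consider model (1) with $\phi=\tanh$, and write $q=J^2C_0$ for the variance of $\eta$. The steady state exists and is unique for $\sigma>0$, and also for $\sigma=0$ if $J>1$ (Appendix A).

Let $P_T$ be the law of the mean-field neuron on $[0,T]$, and let $P_T^R$ be its time reversal. The irreversibility visible in this trajectory is the Kullback–Leibler rate

$$s_{\rm vis}=\limsup_{T\to\infty}\frac1T\,{\rm KL}(P_T\|P_T^R). \tag{13}$$

In model (2) this rate is zero, because a stationary scalar Gaussian process is reversible.

**Theorem 2.** *Consider model (1) with $\phi=\tanh$. For fixed $J>1$,*

$$\lim_{\sigma\to0}\sigma^2s_{\rm vis}=\Delta(J):=\tfrac12\big\langle(|2y-u|-1)_+^2\big\rangle_{\sigma=0}, \tag{14}$$

*and $0<\Delta(J)\le\frac14\lim_{\sigma\to0}\sigma^2s$. As $J\downarrow1$,*

$$\ln\Delta(J)\sim-\frac{3}{8(J-1)^3},\qquad\text{whereas}\qquad \lim_{\sigma\to0}\sigma^2s\sim\tfrac23(J-1)^3. \tag{15}$$

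The mechanism is saturation. Played backwards, the neuron follows Eq. (5) with the input $2y-u$. Inputs within $[-1,1]$ can be imitated by a fluctuation of $\eta$, at cost $o(\sigma^{-2})$. Only the excess beyond this interval must come from thermal noise. The proof is in Appendices D and E.

*Limits and asymptotics.* The table gives the leading behaviour as $\sigma\to0$ (Appendices C and D). Here $G_0=\langle(u-y)^2\rangle_{\sigma=0}>0$.

| Regime | $s$ | $s_{\min}$ | $s_{\rm vis}$ |
|---|---|---|---|
| fixed $J<1$ | $1-\sqrt{1-J^2}$ | $\dfrac{J^6\sigma^4}{12(1-J^2)^{3/2}}$ | $O(\sigma^4)$ |
| onset of chaos | $1$ | $12^{-1/4}\sigma$ | $O(\sigma^2)$ |
| fixed $J>1$ | $2G_0/\sigma^2$ | $2G_0/\sigma^2$ | $\Delta(J)/\sigma^2$ |

The first entry is the square-root law of linear networks [6,7]. The onset lies at $J=1+(3/4)^{1/4}\sigma+o(\sigma)$. This coefficient is smaller, by a factor $\sqrt2$, than the approximate value in [3].

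*Conclusions.* The two main findings of [3] extend differently beyond their model. The $\sigma^{-2}$ dissipation of the chaotic phase, including its prefactor, is forced on every Langevin system with the same noise and autocorrelation. The value 1 at the onset depends on the architecture, since a stable network produces the same autocorrelation at a cost that vanishes with the noise.

In the weakly noisy chaotic phase, the autocorrelation therefore certifies almost all of the dissipation, while the time asymmetry of one neuron reveals at most a quarter. The least cost of reproducing the full non-Gaussian law of model (1) remains open.

## Appendix A: Derivation of Eqs. (8) and (9)

Equations (5) and (6) say that

$$c=\kappa e^{-|\cdot|}+\tfrac12e^{-|\cdot|}*\Phi(c).$$

For an even continuous function with $|c|\le1$, this is equivalent to

$$\ddot c=c-\Phi(c)\quad(\tau>0),\qquad \dot c(0^+)=-\kappa. \tag{A1}$$

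The energy $\dot c^2-c^2+2\int_0^c\Phi$ is conserved [1,2], and it vanishes because $c(\infty)=0$. Hence

$$\dot c^2=c^2\Big[1-\sum_n\frac{2a_n}{n+1}c^{n-1}\Big],\qquad \kappa^2=1-\sum_n\frac{2a_n}{n+1}. \tag{A2}$$

If $c$ vanished somewhere, so would $\dot c$. Since $\Phi$ is Lipschitz on $[-1,1]$, this would force $c\equiv0$. Thus $c>0$. Substituting Eqs. (A1) and (A2) into $\ddot h=(\dot c/c)^2-\ddot c/c$ gives Eq. (8).

Powers of the positive-definite function $c$ are positive definite. By Bochner's theorem, $M(c(\tau))=\int\cos(\omega\tau)\rho(d\omega)$ for a symmetric measure $\rho\ge0$ of mass $M(1)$. Integrating twice gives

$$e^{\kappa|\tau|}c(\tau)=\exp\Big[-\int\frac{1-\cos\omega\tau}{\omega^2}\,\rho(d\omega)\Big]. \tag{A3}$$

By Kolmogorov's formula [18], for any finite symmetric measure $\rho\ge0$ the right-hand side is the characteristic function of an infinitely divisible law of variance $\rho(\mathbb R)$. This proves Eq. (9).

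**Existence and uniqueness for tanh in model (1).** Let $t_n$ be the normalised Hermite coefficients of $\tanh(\sqrt q\,\cdot)$, so that $a_n=t_n^2/C_0$. Let $Z,Z'$ be independent standard Gaussians. The second equation in (A2) becomes

$$\frac{J^4D^2}{q^2}+J^2R(q)=1, \tag{A4}$$

where

$$R(q)=\frac2q\sum_n\frac{t_n^2}{n+1}=\frac{2\,{\rm Var}\ln\cosh(\sqrt qZ)}{q^2}=\Big\langle\Big(\int_{|Z'|}^{|Z|}\frac{\tanh(\sqrt q\,r)}{\sqrt q}\,dr\Big)^2\Big\rangle.$$

The last form shows that $R$ decreases strictly from 1 to 0. So Eq. (A4) has exactly one positive root if $\sigma>0$, or if $\sigma=0$ and $J>1$. Equation (8) then determines $c$.

To see that this $c$ is a covariance, start from $h_0=\kappa|\tau|$ and iterate

$$h_{k+1}(\tau)=\kappa|\tau|+\int_0^{|\tau|}(|\tau|-r)\,M(e^{-h_k(r)})\,dr.$$

The argument for Eq. (A3) shows inductively that each $e^{-h_k}$ is positive definite. The iteration converges locally uniformly, since $M(e^{-h})$ is Lipschitz for $h\ge0$.

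The limit $h$ is strictly convex and increasing on $(0,\infty)$, because tanh is nonlinear. So $c=e^{-h}$ is a covariance that decays exponentially. Integrating $2\dot h\ddot h=2\dot hM(e^{-h})$ and using Eq. (A4) gives Eq. (A2), and then Eq. (A1).

**Uniformity in $\sigma$.** Since $M(1)\le\Phi(1)\le J^2$, we have

$$1-c(\tau)\le\kappa|\tau|+M(1)\tau^2/2\le|\tau|+J^2\tau^2/2. \tag{A5}$$

Fix $J>1$ and let $\sigma\to0$. The root $q$ tends to its noiseless value, and $M$ converges uniformly on $[0,1]$. By Gronwall's inequality, $h$ converges locally uniformly. Convexity gives $h(\tau)\ge\tau h(1)$ for $\tau\ge1$, so $c$ also converges in $L^1(\mathbb R)$.

## Appendix B: Proof of Theorem 1

**Lower bound.** Let $L$ be the generator of Eq. (3) on $L^2(p)$. Under our integrability assumptions, the reversed process is a diffusion with the same noise and drift $-F+2D\nabla\ln p$ [19]. Each coordinate $X_i$ therefore lies in the domains of $L$ and $L^*$, and $(L-L^*)X_i=2v_i$.

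Write $\mathbf x=(X_i)_{i\le N}$, $\mathbf v=(v_i)_{i\le N}$ and $(f,g)=N^{-1}\sum_{i\le N}\langle f_ig_i\rangle$. The form

$$\mathcal E(f,g)=-\tfrac12[(Lf,g)+(f,Lg)]$$

is symmetric and nonnegative on the domain of $L$, because the semigroup is a contraction. We have $(\mathbf x,\mathbf v)=0$ by antisymmetry. Itô's formula for $X_i^2$ gives $\mathcal E(\mathbf x,\mathbf x)=D$.

For $f=(\lambda-L)^{-1}\mathbf x$,

$$\hat C_N(\lambda)=(\mathbf x,f)=\lambda(f,f)+\mathcal E(f,f),$$

$$C_N(0)=(\mathbf x,(\lambda-L)f)=(\lambda\mathbf x+\mathbf v,f)+\mathcal E(\mathbf x,f).$$

The Cauchy–Schwarz inequality gives

$$C_N(0)^2\le\big[\lambda C_N(0)+(\mathbf v,\mathbf v)/\lambda+D\big]\,\hat C_N(\lambda).$$

Since $(\mathbf v,\mathbf v)\le D\dot S/N$, this is Eq. (11).

Along a sequence that reproduces $C$, we have $|C_N|\le C_N(0)$. Dominated convergence therefore replaces $C_N$ by $C$ in Eq. (11), at each fixed $\lambda$. Now let $\lambda\to\infty$ and use

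$$\hat C(\lambda)/C_0=\lambda^{-1}-\kappa\lambda^{-2}+\ddot c(0^+)\lambda^{-3}+o(\lambda^{-3}).$$

The result is

$$\liminf\frac{\dot S}{N}\ge\frac{\kappa^2-\ddot c(0^+)}{\kappa}.$$

The right-hand side equals $s-1+\kappa$ by Eq. (7), and $M(1)/\kappa$ by Eq. (8). This proves (a) and the equality in Eq. (10).

**Construction.** Fix a sequence $\omega_1,\omega_2,\dots$ whose empirical laws and second moments converge to those of $\mu$. Almost every independent sample has this property.

The matrix $A$ in Eq. (12) is antisymmetric and circulant. It annihilates the vector $\mathbf 1$, and its other eigenvalues are $\pm i\omega_k$. The drift matrix is $A-B$, where

$$B=\kappa I+(1-\kappa)\mathbf 1\mathbf 1^{\mathsf T}\ge\kappa I.$$

The distance between two trajectories with the same noise thus decays at rate at least $\kappa$.

Since $A$ and $B$ commute, the stationary law is Gaussian with covariance $DB^{-1}$, and $v=Ax$. Therefore

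$$\frac{\dot S}{N}=\frac{{\rm tr}(A^{\mathsf T}AB^{-1})}{N}=\frac{2}{\kappa N}\sum_{k=1}^m\omega_k^2\longrightarrow\frac{M(1)}{\kappa}=s_{\min}.$$

For $\tau\ge0$, the lagged covariance matrix $De^{\tau(A-B)}B^{-1}$ is circulant. Each diagonal entry equals

$$C_0e^{-\kappa\tau}\,\frac2N\sum_{k=1}^m\cos(\omega_k\tau)+O(1/N),$$

which tends to $C(\tau)$ by Eq. (9). The matrix has norm at most $C_0$, so a uniformly chosen off-diagonal entry has mean square at most $C_0^2/(N-1)$. As the network is Gaussian, this proves the statement about randomly chosen neurons.

To reach $s'>s_{\min}$, replace $\omega_1$ by $[\kappa N(s'-s_{\min})/2]^{1/2}$. This changes the limit of $\dot S/N$ to $s'$ and leaves the other conclusions intact. ∎

## Appendix C: Asymptotics of $s$ and $s_{\min}$

Put $G(q)=\sum_n\frac{n-1}{n+1}t_n^2=C_0M(1)$, so that $s_{\min}=G(q)/D$. The function $G$ is continuous and positive on $(0,\infty)$, with a positive limit at infinity.

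As $q\to0$, expanding tanh gives $t_1^2=q-2q^2+O(q^3)$, $t_3^2\sim\frac23q^3$ and $\sum_{n\ge5}t_n^2=O(q^5)$. Hence

$$G(q)\sim q^3/3,\qquad R(q)=1-2q+O(q^2).$$

**Fixed $J<1$.** Equation (A4) gives $q\to0$ and $\kappa\to\sqrt{1-J^2}$. Substituting $q=J^2D/\kappa$ into $G(q)/D$ gives the tabulated $s_{\min}$. The value of $s$ follows from Eq. (10).

**The onset.** The condition $s=1$ means $\Phi(1)=1$. Together with Eq. (A2), it is equivalent to

$$C_0=\langle\tanh^2(\sqrt qZ)\rangle,\qquad D^2=G(q)\,\langle\tanh^2(\sqrt qZ)\rangle.$$

For small $\sigma$ the second equation has a solution, and every solution satisfies $q^4/3\sim\sigma^4/4$. Thus $q\sim(3/4)^{1/4}\sigma$ and $J^2=q/C_0=1+2q+O(q^2)$. Finally, $s_{\min}=\kappa\sim\sigma^2/(2q)\sim12^{-1/4}\sigma$.

**Fixed $J>1$.** Here $q$ tends to the root $q_0$ of $J^2R(q_0)=1$. Both $\sigma^2s$ and $\sigma^2s_{\min}$ tend to $2G(q_0)=2G_0$. As $J\downarrow1$ we have $q_0\sim J-1$, which gives the second relation in Eq. (15).

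## Appendix D: Derivation of Eq. (14)

Set $w(t)=(2y-u)(-t)$. The reversed path $\bar y(t)=y(-t)$ obeys $\dot{\bar y}+\bar y=w$, and $z$ is reversible. The two path laws can therefore be represented as

$$P_T:\ dx+x\,dt=u\,dt+\sigma\,dW,\qquad P_T^R:\ dx+x\,dt=w\,dt+\sigma\,dW.$$

In each case $W$ is independent of the input, and $|u|\le1$, $|w|\le3$. Reversal is an involution, so the divergence in Eq. (13) equals $\mathcal K_T={\rm KL}(P_T^R\|P_T)$.

Fix $J>1$. By Eq. (A5), $u$ and $w$ are mean-square continuous uniformly in $\sigma$. The finite-dimensional laws of $\eta$ converge as $\sigma\to0$. Approximating $y$ by Riemann sums shows that $w(0)$ converges in law to its noiseless counterpart.

**Lower bound.** Let $\vartheta(a)={\rm sgn}(a)\min\{(|a|-1)_+,2\}$. Set $\theta_t=0$ for $t<\sigma$. For $t\ge\sigma$, set

$$\theta_t=\vartheta\Big(\frac1\sigma\int_{t-\sigma}^t(dx+x\,dr)\Big).$$

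Define the path functional

$$Y=\frac1{\sigma^2}\int_0^T\Big[\theta\,(dx+x\,dt)-\big(|\theta|+\theta^2/2\big)dt\Big].$$

Under $P_T$ we have $\theta u\le|\theta|$, so $e^Y$ is bounded by an exponential martingale of mean one. The Donsker–Varadhan inequality gives

$$\mathcal K_T\ge\langle Y\rangle_{P_T^R}=\frac{T-\sigma}{\sigma^2}\big\langle\theta w-|\theta|-\theta^2/2\big\rangle.$$

Under $P_T^R$, the argument of $\vartheta$ is the mean of $w$ over $[t-\sigma,t]$ plus a Gaussian of variance $\sigma$. Hence $\theta_t-\vartheta(w(t))\to0$ in mean square. For $\theta=\vartheta(w)$ the averaged quantity is $\frac12(|w|-1)_+^2$. Thus $\liminf_{\sigma\to0}\sigma^2s_{\rm vis}\ge\Delta$.

**Upper bound.** Let $Q_w$ be the conditional law of the reversed neuron, given its whole input. Let $Q_\eta$ be the corresponding law of a forward neuron with input $\tanh\eta$. Their initial values are Gaussian, with variance $D$ and means in $[-1,1]$. Girsanov's formula gives

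$${\rm KL}(Q_w\|Q_\eta)\le\frac2D+\frac{\|w-\tanh\eta\|^2}{2\sigma^2}, \tag{D1}$$

with the norm of $L^2[0,T]$.

Let $\pi$ be the law of $\eta$, so that $P_T=\int Q_\eta\,d\pi$. For any law $\pi'$, the chain rule and data processing give

$${\rm KL}(Q_w\|P_T)\le{\rm KL}(\pi'\|\pi)+\int{\rm KL}(Q_w\|Q_\eta)\,d\pi'.$$

Optimising over $\pi'$, and using convexity in the first argument, yields

$$\mathcal K_T\le\frac2D-\Big\langle\ln\int e^{-\|w-\tanh\eta\|^2/2\sigma^2}d\pi(\eta)\Big\rangle_w.$$

Fix $0<\beta<1$. Define $f$ by letting $\tanh f$ be $w$ clipped to $[-1+\beta,1-\beta]$. Pointwise,

$$(w-\tanh\eta)^2\le(1+\beta)\big[(|w|-1)_++\beta\big]^2+(1+\beta^{-1})(f-\eta)^2.$$

Let $\delta=\sigma^2/(1+\beta^{-1})$, and let $\Sigma$ be the covariance operator of $\eta$ on $L^2[0,T]$. Evaluating the Gaussian integral gives

$$\sigma^2s_{\rm vis}\le\frac{1+\beta}2\Big\langle\big[(|w|-1)_++\beta\big]^2\Big\rangle+\frac{1+\beta^{-1}}2\,(I_1+I_2), \tag{D2}$$

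$$I_1=\limsup_{T\to\infty}\frac\delta T\big\langle(f,(\Sigma+\delta)^{-1}f)\big\rangle,\qquad I_2=\limsup_{T\to\infty}\frac\delta T\,{\rm tr}\ln(1+\Sigma/\delta).$$

We show that both terms vanish as $\sigma\to0$ at fixed $\beta$.

For $I_1$, write $(f,(\Sigma+\delta)^{-1}f)=\sup_g[2(f,g)-(g,(\Sigma+\delta)g)]$ and enlarge the supremum from $L^2[0,T]$ to $L^2(\mathbb R)$. Fourier transformation and Fejér's theorem give

$$I_1\le\int\frac{\delta}{S(\omega)+\delta}\,m_f(d\omega).$$

Here $S$ is the Fourier transform of $qc$, and $m_f$ is the spectral measure of $f$. The measures $m_f$ are bounded and tight as $\sigma\to0$, because $f$ is bounded and uniformly mean-square continuous. By Appendix A, $S$ converges uniformly to the noiseless spectrum $S_0$. So $I_1\to0$ provided that $S_0>0$ everywhere.

The function $S_0$ is continuous, nonnegative and positive at zero. By Eq. (A1), $(1+\omega^2)S_0$ dominates a positive multiple of the $n$-fold convolution $S_0^{*n}$, for some $n\ge3$. Positivity on $(-r,r)$ therefore implies positivity on $(-nr,nr)$. Hence $S_0>0$ on $\mathbb R$.

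For $I_2$, Jensen's inequality gives ${\rm tr}\ln(1+\Sigma/\delta)\le\sum_k\ln[1+(e_k,\Sigma e_k)/\delta]$ in any orthonormal basis. Start the basis with the normalised indicators of $\lceil T/\ell\rceil$ equal subintervals of $[0,T]$. Each of these has $(e_k,\Sigma e_k)\le\ell q$. Since $c$ decreases and ${\rm tr}\,\Sigma=Tq$, the remaining diagonal entries sum to at most $Tq[1-c(\ell)]$. Thus

$$I_2\le\frac\delta\ell\ln\Big(1+\frac{\ell q}\delta\Big)+q[1-c(\ell)].$$

This vanishes when $\sigma\to0$ and then $\ell\to0$. Letting $\beta\to0$ in Eq. (D2) proves Eq. (14).

**Size of $\Delta$.** Since $|y|\le1$, we have $(|2y-u|-1)_+\le|u-y|$. Equation (7) then gives $\Delta\le\frac14\lim\sigma^2s$.

Because $S_0>0$, every nonzero finite signed measure on an interval $[-r,0]$ integrates $\eta$ to a variable of positive variance. The Gaussian law of $\eta$ therefore has full support in the continuous functions on that interval. Take $r$ large, and take paths that are large and positive until just before time zero, and large and negative at zero. For these, $2y-u$ is close to 3. Hence $\Delta>0$.

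**The remaining table entries.** For a stationary process $g$, define

$$(Ug)(t)=2\int_0^\infty e^{-r}g(-t-r)\,dr-g(-t).$$

This is time reversal combined with the filter $(1-i\omega)/(1+i\omega)$, which has modulus one. Hence $U\eta$ has the law of $\eta$, and

$$\langle(Ug(0)-g(0))^2\rangle=2\int_0^\infty e^{-r}\langle(g(r)-g(0))^2\rangle\,dr. \tag{D3}$$

Couple the reversed input $w=U\tanh\eta$ to the forward input $\tanh(U\eta)$, and put $\psi(a)=\tanh a-a$. The linear parts cancel. Joint convexity of KL and Eq. (D1) give

$$s_{\rm vis}\le\big\langle[U\psi(\eta)-\psi(U\eta)]^2\big\rangle/(2\sigma^2).$$

For centred jointly Gaussian $a,a'$ of variance $q$, the Hermite expansion and $|\psi'(a)|\le a^2$ give

$$\langle(\psi(a)-\psi(a'))^2\rangle\le\langle\psi'(a)^2\rangle\langle(a-a')^2\rangle\le3q^2\langle(a-a')^2\rangle.$$

By Eqs. (D3) and (A5), each of $(U\psi(\eta))(0)$ and $\psi(U\eta(0))$ differs from $\psi(\eta(0))$ by at most $12q^3[\kappa+M(1)]$ in mean square. So, for all $J$ and $\sigma>0$,

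$$s_{\rm vis}\le24\,q^3\,[\kappa+M(1)]/\sigma^2.$$

By Appendix C, this is $O(\sigma^4)$ at fixed $J<1$ and $O(\sigma^2)$ at the onset.

## Appendix E: Derivation of Eq. (15)

Set $\sigma=0$ and let $J\downarrow1$. Then $\eta$ is mean-square differentiable. The variables $a=\eta(0)$ and $b=\dot\eta(0)$ are independent Gaussians, with variances

$$q\sim J-1,\qquad \nu=qM(1)\sim(J-1)^3/3.$$

We must show that $\nu\ln\Delta\to-1/8$.

**Linear approximation of the input.** We have $\Phi'(1)=J^2\langle{\rm sech}^4(\sqrt qZ)\rangle\le J^2$. Put $\gamma=J^2-1$. Equations (A1) and (A5) give

$$\langle(\dot\eta(t)-b)^2\rangle=2q\big[\Phi(1)-\Phi(c(t))-1+c(t)\big]\le2q\gamma[1-c(t)]\le\gamma\nu t^2.$$

So the Gaussian remainder $\zeta(t)=\eta(-t)-a+bt$ has standard deviation at most $\sqrt{\gamma\nu}\,t^2/2$.

Let $\Lambda=\int_0^\infty e^{-t}|\zeta(t)|\,dt$. Jensen's inequality for the probability density $e^{-t}t^2/2$ gives $\langle e^{\Lambda^2/(4\gamma\nu)}\rangle\le\sqrt2$. Since $\gamma\to0$,

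$$\nu\ln{\rm Prob}(\Lambda>\beta)\to-\infty\qquad\text{for every }\beta>0. \tag{E1}$$

**Upper bound.** The function $\ln(1-\tanh)$ has Lipschitz constant 2. At time zero, therefore,

$$\frac{1-y}{1-u}\ge\int_0^\infty e^{-t}e^{-2|b|t-2|\zeta(t)|}\,dt\ge\frac1{1+2|b|}-2\Lambda.$$

The event $2y-u>1$ says that the left-hand side is below $1/2$. If also $\Lambda\le\beta$, this forces $|b|>1/2-4\beta$. By symmetry, $\Delta\le4\,{\rm Prob}(2y-u>1)$. Equation (E1) and the Gaussian tail of $b$ give $\limsup\nu\ln\Delta\le-1/8$, on letting $\beta\to0$.

**Lower bound.** Define

$$\Gamma(a,b)=2\int_0^\infty e^{-t}\tanh(a-bt)\,dt-\tanh a-1,$$

so that $2y-u-1\ge\Gamma(a,b)-2\Lambda$. For fixed $b_0<-1/2$, dominated convergence gives

$$\lim_{a\to\infty}e^{2a}\,\Gamma(a,b_0)=2-\frac4{1+2|b_0|}>0.$$

Hence, for some $\beta>0$, we have $\Gamma\ge4\beta$ on a fixed rectangle $\mathcal R=[a_0,a_0+\epsilon]\times[b_0-\epsilon,b_0]$. It follows that

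$$\Delta\ge2\beta^2\big[{\rm Prob}((a,b)\in\mathcal R)-{\rm Prob}(\Lambda>\beta)\big].$$

Since $\nu/q\to0$, we have $\nu\ln{\rm Prob}((a,b)\in\mathcal R)\to-b_0^2/2$. The second probability is negligible by Eq. (E1). Letting $b_0\uparrow-1/2$ gives $\liminf\nu\ln\Delta\ge-1/8$, which completes the proof of Theorem 2. ∎
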